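# A Conditional Polynomial-Time Resolution Limit for Regression Coefficients and Error Densities under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider linear regression with $n$ observations, $p$ standard Gaussian covariates and independent errors of density $f$, where $n^\eta\le p\le n^{1-2\eta}$ and $\eta>0$ is arbitrarily small. Let $J_f(t)$ be $t^2$ times the Fisher information of $f*\mathcal N(0,t^2)$, and call the largest root of $J_f(t)=p/n$ the resolution. Up to a factor $n^\eta$ in the sample size, the resolution is the accuracy with which the coefficients can be estimated in polynomial time. The upper bound holds for every known $f$ with bounded second moment, down to any inverse polynomial accuracy. The lower bound assumes that noisy sparse parities modulo powers of two are hard for circuits. It holds for each individual $f$ that is a Gaussian location mixture times a $\beta$-Hölder function bounded away from $0$ and $\infty$. Binary parities suffice if $\beta>1/2$. If such an $f$ is unknown and has an exponential moment, and $p\ge n^{1/(2\beta+1)}$, we estimate $f(x_0)$ at the oracle rate plus the $\beta$th power of the resolution. Under the same conjecture and with the same slack, the last term is locally unavoidable in polynomial time.

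**Key words:** regression error, density estimation, Fisher information, average-case reduction.

**2020 Mathematics Subject Classification:** 62G07, 62J05, 68Q17.

## 1. INTRODUCTION

Let $(X_i,Y_i)_{i\le n}$ be an i.i.d. sample from the homoscedastic model

$$Y_i=b(X_i)+\epsilon_i,\qquad b(x)=\langle\theta,x\rangle,\qquad X_i\sim\mathcal N(0,I_p),\tag{1}$$

where $\epsilon_i$ is independent of $X_i$ and has density $f$. We ask, for a given $f$, how finely an efficient procedure can resolve $\theta$ and $f$.

Efromovich [8] showed that, for a univariate covariate and under regularity conditions, $f$ can be estimated as if the errors were observed. Plancade [12] treated the pointwise risk for a Lipschitz $f$ and any estimator $\widehat b$. Her bound is the oracle rate plus the risk of $\widehat b$, and she suggested that the second term may be avoidable. In (1), fresh residuals have density $f*\mathcal N(0,|\widehat\theta-\theta|^2)$, so the two problems are coupled. A good $\widehat\theta$ reveals fine features of $f$, and these features can improve $\widehat\theta$.

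We determine where this feedback stops. Let $\varphi_t$ be the $\mathcal N(0,t^2)$ density and set

$$J_f(t)=t^2\int\frac{(f*\varphi_t')^2}{f*\varphi_t},\qquad r_f(\gamma)=\sup\{t>0:J_f(t)\le\gamma\},\tag{2}$$

with $\sup\emptyset=0$. Exhaustive search reaches accuracy of order $\tau$ if $J_f(\tau)\gg p/n$. A polynomial-time estimator reaches it if $J_f(t)\gg p/n$ for **all** $t\ge\tau$. Our main theorem is a converse: one scale with $J_f(t)\ll p/n$ stops every polynomial-time estimator, however informative the finer scales are. It assumes the hardness of noisy sparse parities and a local flatness condition, which holds throughout a Hölder class.

The density is prescribed in this theorem. We may not choose it periodic, or put a gap in its spectrum, to suit the reduction. The result therefore gives the complexity of each density in the class, rather than that of the worst one. It also yields the threshold conjectured by Compton and Schramm [6] for planted linear regression, when the accurate responses have inverse polynomial noise.

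Section 2 contains the definitions. Section 3 treats $\theta$, Section 4 treats the error density, and Section 5 gives examples. The proofs are in Sections 6–8.

## 2. DEFINITIONS AND NOTATION

### 2.1. Notation

The constants $\eta\in(0,1)$, $\beta\in(0,1]$ and $L,A\ge1$ are fixed, while $p$, $f$ and $\tau$ may depend on $n\to\infty$. Constants $C,c$ do not depend on $n$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. We write

$$r^+=r_f(n^{\eta}p/n),\qquad r^-=r_f(n^{-\eta}p/n).$$

Put $\|F\|_g^2=\int F^2g$ and $\varphi=\varphi_1$. For a kernel $K$, let $K_h=h^{-1}K(\cdot/h)$, and call $K^*(\xi)=\int K(x)e^{-i\xi x}dx$ its symbol.

### 2.2. Spaces of Densities

We always assume $\int x^2f\le L$. The Cramér–Rao inequality then gives

$$J_f(t)\ge t^2/(L+t^2).\tag{3}$$

A *reference density* has the form $g=\mu*\varphi_{1/L}$, with $\mu$ a probability measure. The class $\mathcal F(\beta,L)$ consists of the densities $f=wg$, where $g$ is a reference density and

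$$1/L\le w\le L,\qquad |w(x)-w(y)|\le L|x-y|^\beta.$$

Any density with finite variance whose logarithm is uniformly $\beta$-Hölder on unit intervals belongs to this class for some $L$: take $\mu=f$. So does any normal density.

### 2.3. Algorithms and Sparse Parities

In lower bounds, a *polynomial-time* procedure is a sequence of randomized circuits of polynomial size, which may depend on $f$ in any way. We describe algorithms in real arithmetic, to be carried out with polynomially many bits.

Let $q\ge2$ be a power of two and let $S$ be uniform in $\{1,\dots,d\}^k$. A *parity sample* is a pair $(a,y)$, where $a$ is uniform in $\mathbb Z_q^{k\times d}$. With probability $1/2$ the label is $y=\sum_ja_{j,S_j}$, and otherwise it is uniform. The task is to distinguish independent samples sharing one $S$ from samples whose labels are all uniform.

$\mathbf{H_{par}}$: For every $C$ there is $k$ such that, for all $q=q(d)\le d^C$, circuits of size $d^C$ have advantage tending to $0$ as $d\to\infty$.

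$\mathbf{H^{(2)}_{par}}$: The same statement for $q=2$ only.

The second conjecture is the classical hardness of noisy sparse parities, with the variables split into $k$ blocks. The best known algorithms take time $d^{\Omega(k)}$; see [9, 13]. The first is its stronger and less studied modular analogue.

## 3. ESTIMATION OF THE REGRESSION FUNCTION

### 3.1. Framework and Assumptions

The lower bound applies beyond $\mathcal F(\beta,L)$, under the following conditions.

$\mathbf{H_{reg}}$: $\|f(\cdot+y)-f\|_1\le n^{-2}$ for $|y|\le n^{-A}$.

$\mathbf{H_{flat}}(\tau)$: $f=wg$ for a reference density $g$, and every interval $I$ of length $\tau n^\eta$ satisfies

$$1/L\le\inf_Iw\le L,\qquad\int_I\big(w-\inf_Iw\big)\le\tau n^{-\eta}.$$

Thus the structure of $w$ below scale $\tau$ has small mass. It may contain tall spikes.

### 3.2. Construction of the Estimator

Split the sample into $O(\log n)$ batches of size $m\asymp n/\log n$. Let $\widehat\theta$ be the least squares estimator from the first batch, and set $t=1$.

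At each stage, take a fresh batch and put $U_i=Y_i-\langle\widehat\theta,X_i\rangle+tN_i$, with simulated standard normal $N_i$. For a randomized version $U_i'$ of $U_i$ and a function $\psi$, both specified below, compute

$$T_X=\frac1m\sum X_i\psi(U_i'),\qquad T_N=\frac1m\sum N_i\psi(U_i'),\qquad Q=\frac1m\sum\psi(U_i')^2.$$

If

$$|T_N|>6\sqrt{pQ/m},\tag{4}$$

replace $\widehat\theta$ by $\widehat\theta+tT_X/T_N$ and $t$ by $t/2$. Otherwise stop.

- *Known $f$.* Take $\psi=-t(f*\varphi_{2t}')/(f*\varphi_{2t})$, which we suppose can be evaluated. Try $U_i'=U_i+uN_i'$, with new normal variables $N_i'$, for each $u\in[0,2t]\cap tn^{-2}\mathbb Z$. Accept any $u$ satisfying (4). Stop at the latest when $t\le n^{-A}$.
- *Unknown $f$.* Draw $U_i'$ from $(t/\log n)\mathbb Z$ with weights $\varphi_t(\cdot-U_i)$. Let $\psi(x)$ be the average of the $N_i$ with $U_i'=x$ in a separate batch, or $0$ if there are none. Stop at the latest when $t\le1/p$.

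### 3.3. Results

**Theorem 3.1.** *Let $n^\eta\le p\le n^{1-2\eta}$. With probability tending to one, uniformly in $\theta$ and $f$:*

(1) *the first estimator satisfies $|\widehat\theta-\theta|\le\max(r^+,n^{-A})$;*

(2) *if $\mathbb Ee^{|\epsilon_1|/L}\le L$, the second satisfies $|\widehat\theta-\theta|\le\max(r^+,1/p)$.*

Our main result is the converse.

**Theorem 3.2.** *Assume $H_{\rm par}$. Let $n^\eta\le p\le n$, $\tau\ge n^{-A}$ and $\theta\sim\mathcal N(0,I_p)$. Suppose that $f$ satisfies $H_{\rm reg}$, $H_{\rm flat}(\tau)$ and*

$$J_f(\tau)\le n^{-\eta}p/n.\tag{5}$$

(1) *Every polynomial-time estimator satisfies $P[|\widehat\theta-\theta|\le\tau]\to0$.*

(2) *Let $\widetilde f=\widetilde wg$ satisfy the same assumptions with the same $g$, and let $\|(w-\widetilde w)*\varphi_\tau\|_\infty$ be negligible. Then every polynomial-time test between $f$ and $\widetilde f$ has advantage tending to $0$.*

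**Corollary 3.1.** *Assume $H_{\rm par}$, or only $H^{(2)}_{\rm par}$ if $\beta>1/2$. Let $n^\eta\le p\le n^{1-2\eta}$, $\theta\sim\mathcal N(0,I_p)$, and let $f\in\mathcal F(\beta,L)$ be known. With probability tending to one, accuracy $r^+$ is attained in polynomial time, whereas any polynomial-time estimator has error larger than $r^-$.*

Without a time constraint, one informative scale is enough.

**Proposition 3.1.** *Let $n^\eta\le p\le n^{1-2\eta}$, and let $f$ be known and satisfy $H_{\rm reg}$. If $\tau\ge n^{-A}$ and $J_f(\tau)\ge n^\eta p/n$, some estimator satisfies $P[|\widehat\theta-\theta|\le2\tau]\to1$, uniformly in $\theta$.*

**Comment 1.** The function $r_f$ can jump, so the bounds are best compared through sample sizes. In the setting of Corollary 3.1, the polynomial-time sample complexity of accuracy $\tau$ is $p/\inf_{t\ge\tau}J_f(t)$, up to factors $n^{\pm\eta}$.

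### 3.4. Comparison with Earlier Work

The equation $J_f(t)=p/n$ appears in the study of optimal M-estimation by Bean *et al.* [2]. It is also the flat-prior fixed point equation of approximate message passing. That algorithm is conjectured to be optimal in polynomial time for a range of models [1], and is optimal among first order methods when $p\asymp n$ [5]. Theorem 3.2 concerns all polynomial-time procedures, at the price of a conjecture and a factor $n^\eta$.

The closest lower bounds are for statistical query algorithms and particular errors. Diakonikolas *et al.* [7] treat discrete Gaussian errors. Compton and Schramm [6] treat a Gaussian law with an added atom, and give efficient estimators for heteroscedastic and for symmetric log-concave errors. We know of no earlier reduction that covers every member of a nonparametric class of errors.

Our upper bound combines Stein's identity with smoothed Fisher information [10] and regression on added noise [14]. In the reduction, the lifting of modular data to Gaussian data and the random rotation come from work on continuous learning with errors [4, 11]. Related transformations of planted problems appear in [3]. The new steps are Claims 2–4 below, which reproduce the whole spectrum of $f$.

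## 4. ERROR DENSITY ESTIMATION

### 4.1. Definition of the Estimator

Compute $\widehat\theta$ from half of the sample, using the version for unknown $f$. Let $\widehat f$ be the box kernel estimator with bandwidth $n^{-1/(2\beta+1)}$, applied to the residuals of the other half.

### 4.2. Result

**Theorem 4.1.** *Let $n^\eta\le p\le n^{1-2\eta}$, $f=wg\in\mathcal F(\beta,L)$ and $x_0\in\mathbb R$.*

(1) *If $\mathbb Ee^{|\epsilon_1|/L}\le L$ and $p\ge n^{1/(2\beta+1)}$, then, uniformly in $\theta$ and $f$,*

$$\widehat f(x_0)-f(x_0)=O_P\big(n^{-\beta/(2\beta+1)}+(r^+)^\beta\big).$$

(2) *Assume $H_{\rm par}$, or only $H_{\rm par}^{(2)}$ if $\beta>1/2$. Put $h=n^{-\eta}r^-$ and let $\theta\sim\mathcal N(0,I_p)$. For large $n$ there is $\widetilde f\in\mathcal F(\beta,4L)$, with $J_{\widetilde f}-J_f$ negligible on $[r^-,1]$, such that every polynomial-time estimator $T$ satisfies*

$$\max_{F\in\{f,\widetilde f\}}P_F\Big[|T-F(x_0)|\ge\frac{f(x_0)}{3L}h^\beta\Big]\ge\frac12-o(1).$$

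**Comment 2.** In model (1), this gives a conditional answer to the question raised in [12]. The cost of not knowing $b$ can be lowered to the $\beta$th power of the resolution, which may be far below the cost incurred by least squares. No efficient procedure removes this remaining cost locally, whether or not it uses residuals.

## 5. EXAMPLES

For $f=w\varphi$ with $w$ bounded away from $0$ and $\infty$, the computation in the proof of Claim 1 gives $J_f(t)\asymp t^2(1+\|w*\varphi_t'\|_\varphi^2)$ for small $t$. Take $\beta<1$, and ignore small powers of $n$.

- If $w\propto1+c\sum_{j\ge1}2^{-j\beta}\cos(2^jx)$ with $c$ small, then $J_f(t)\asymp t^{2\beta}$. The polynomial-time accuracy is $(p/n)^{1/(2\beta)}$, which beats least squares.
- If $w\propto1+\xi^{-\beta}\cos(\xi x)$, with $\xi=(n/p)^\kappa$ and $1/2<\kappa<1/(2\beta)$, exhaustive search attains $(p/n)^\kappa$. The resolution stays at $(p/n)^{1/2}$.

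The next example has a spike, and its spectrum has no gap.

**Corollary 5.1.** *Assume $H_{\rm par}$. Let $n^\eta\le p\le n$, $\theta\sim\mathcal N(0,I_p)$ and $f=(1-\alpha)\varphi+\alpha\varphi_{n^{-B}}$, with $B>0$ fixed. If $\alpha\le n^{-3\eta}(p/n)^{3/4}$, every polynomial-time estimator has error larger than $n^{-\eta}(p/n)^{1/2}$ with probability tending to one.*

The exponent $3/4$ is the one conjectured in [6], and it matches their algorithm. Their exactly noiseless model, $B=\infty$, is not covered.

## 6. PROOF OF THEOREM 3.2

We turn parity samples into a sample from (1) whose coefficient vector encodes $S$. Low frequencies of $f$ are produced by a transport map, middle frequencies by sinusoids, and high frequencies by lattices of random spacing. The sinusoids leave an error term, which we prove to be statistically invisible.

### 6.1. The Reduction

After rescaling the responses and enlarging $L$ and $A$, we may assume $g=\mu*\varphi_2$. Let $D=\lceil4/\eta\rceil$, and let $\nu\ge2D+32/\eta$ be a multiple of $4$. Fix $k$, to be chosen last. Put $d=\lfloor p/k\rfloor$, let $q\asymp n^{A+3}$ be a power of two, and set

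$$\iota=\frac{\eta}{8(k\nu+2)},\quad\tau_j=\tau n^{j\iota},\quad\delta^2=n^{-\eta}\frac pn,\quad M=pn^{-\eta/2},\quad\sigma^2=\frac{9k\tau^2}p,\quad\omega=\frac1{2L}.$$

By (3) and (5), $\tau\le C\delta$. Also $n^{\eta/2}\le M\le p$.

Let $K^*$ be smooth, even, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. Put

$$w^\flat=w*K_{\tau_1},\qquad G=w-w^\flat,\qquad g_0\propto g\,(w^\flat-\omega).$$

Claim 1 shows that $g_0$ is a density and that $\int gG$ is negligible. Hence, up to a negligible $L^1$ error,

$$f=(1-\omega)g_0+\omega\,g\,(1+G/\omega).\tag{6}$$

Let $\varrho$ be a smooth density supported in $[1,2]$, with mean $\bar t$. Writing $\boldsymbol\delta_x$ for a point mass, define $\Gamma$ by

$$\int\Big(t\sum_{l\in\mathbb Z}\boldsymbol\delta_{lt}-1\Big)\varrho(t)\,dt=\bar t\,(\boldsymbol\delta_0-\Gamma).\tag{7}$$

Then $\bar t\,\Gamma(x)=1-\sum_{l\ge1}|x|l^{-2}\varrho(|x|/l)$. This is constant near $0$, and Poisson summation applied to $t^{-2}\varrho(1/t)$ shows that it is a Schwartz function. The measures mixed in (7) have mean zero and period at most $2$, so $\Gamma^*=1$ on $(-\pi,\pi)$. Set

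$$\Omega(\xi)=\Gamma^*(\tau_{-1}\xi)-K^*(\tau_1\xi),\qquad\chi=\varphi_{1/\sqrt2}^{(\nu)}/\varphi,\qquad\rho(z)=z^{-\nu}e^{-z^2/4}.$$

The symbol $\Omega$ vanishes for $|\xi|\le1/\tau_1$. The function $\chi$ is Schwartz, and for a standard normal $N$,

$$\mathbb E\big[e^{-izN}(1-\rho(z)\chi(N))\big]=0,\qquad z\ne0.\tag{8}$$

For $\lambda\in[2\tau,4\tau]$ and $1\le l\le k$, let $G_l$ be the convolution of $w$ with the kernel of symbol $\Omega(\xi)(-\rho(\lambda\xi))^l$. Define

$$e(x,Z)=\omega^{-1}\sum_{\emptyset\ne T\subset\{1,\dots,k\}}G_{|T|}(x)\prod_{j\in T}\chi(Z_j),\qquad Z\in\mathbb R^k.$$

For other $\lambda$, put $e=0$. The reduction has four steps.

*Step 1.* Draw a Haar orthogonal matrix $O$ of size $p$, and $\lambda$ distributed as $|\mathcal N(0,\sigma^2I_p)|/\sqrt k$. Outside a negligible event, $\lambda\in[2\tau,4\tau]$. Index $kd$ columns of $O$ by pairs $(j,l)$, and let $V$ have the columns $V_j=O_{(j,S_j)}$. The vector

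$$s=\lambda(V_1+\dots+V_k)\sim\mathcal N(0,\sigma^2I_p)$$

is unknown to the reduction. Independently give each observation type 1 with probability $\omega$, and type 0 otherwise. We argue conditionally on the types.

*Step 2.* For each $i$ of type 1, draw $u_i^0\sim\varphi$ and $c_i\sim\mu*\mathcal N(0,3-\tau_2^2)$. Claim 3 converts the $i$th parity sample into a covariate $X_i$. Let $X$ have these rows. Outside a negligible event, $\sigma^2\|X\|^2\le Cn^{-\eta}$.

Put $R=(I-\sigma^2XX^\top)^{1/2}u^0$. Complete it to a centered Gaussian vector $(R,b_0)$ with covariance, given $X$,

$$\begin{pmatrix}I-\sigma^2XX^\top&\sigma^2X\\ \sigma^2X^\top&\sigma^2I\end{pmatrix}.$$

This matrix is positive when $\sigma^2\|X\|^2\le1/4$. Given $X$, the unobserved vectors

$$u=R-Xs\sim\mathcal N(0,I),\qquad s_1=b_0+s\sim\mathcal N(0,2\sigma^2I)\tag{9}$$

are independent. Claim 3 then produces the responses $Y_i$.

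*Step 3.* For the type 0 observations, draw a standard Gaussian design $X^0$ and i.i.d. errors $\epsilon^0$ from $g_0$. Draw $s_2\sim\mathcal N(0,\sigma^2I)$. With $v$ from Claim 2, use the responses $\epsilon^0+X^0(v-b_0-s_2)$.

*Step 4.* Draw $\theta_0$ from the prior. Add $\langle\theta_0,X_i\rangle$ and an independent $\mathcal N(0,n^{-2A-2})$ variable to every response. We call the latter the *final noise*.

Write $\epsilon_i=Y_i-\langle s,X_i\rangle$ for the errors before Step 4. The type 0 errors are

$$\epsilon^0+X^0(v-s_1-s_2).\tag{10}$$

**Claim 1.** *We have $1/L-o(1)\le w^\flat\le L+o(1)$ and $G\ge-o(1)$. The functions $G*\varphi_{\tau_2}$ and $G_l*\varphi_{\tau_2}$ are uniformly negligible. If $F$ is $\sup_\lambda|G_l|$, or $\tau_1^j(w^\flat)^{(j)}(\cdot+y)$ with $j\ge1$ and $|y|\le\tau_1$, then*

$$\|F\|_\infty=o(1),\qquad\|F\|_g^2\le CM/n.$$

**Claim 2.** *There is $v=v(X^0,\epsilon^0)\in\mathbb R^p$ such that $P[|v|^2>\sigma^2M]$ is negligible and the following holds. For an independent $s_3\sim\mathcal N(0,3\sigma^2I)$, the laws of $(X^0,\epsilon^0+X^0(v-s_3))$ and $(X^0,\epsilon^0)$ are within $o(1)$ in total variation after the final noise.*

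**Claim 3.** *Step 2 can be implemented so that, up to $o(1)$ in total variation after the final noise, the following holds. The matrix $X$ is standard Gaussian and independent of $(O,\lambda,c,u^0)$. Given these variables and $b_0$, the type 1 errors are independent, with densities proportional to*

$$\varphi_{\tau_2}(x-c_i-u_i)\big[1+G(x)/\omega+e(x,V^\top X_i)\big].\tag{11}$$

*If all labels are uniform, the bracket is replaced by $1$.*

**Claim 4.** *Deleting $e$ from (11) changes the law of $(X_i,\epsilon_i)_{i\le n}$ by $o(1)$ in total variation.*

These claims imply the theorem. Once $e$ is deleted, (9) shows that the type 1 errors are i.i.d. with density $g(1+G/\omega)$, up to a negligible error, and are independent of $(X,s_1)$. Apply Claim 2 to (10), then use (6) and $H_{\rm reg}$. The final errors are within $o(1)$ of an i.i.d. sample from $f$, independent of the design. Since $\mathbb E|s|\to0$, the coefficient $\theta=\theta_0+s$ is within $o(1)$ of an independent draw from the prior. With uniform labels the same holds with $gw^\flat$, convolved with the final noise, in place of $f$.

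We must bound the circuit size by a power of $n$ that does not depend on $k$. The types and the pair $(X^0,\epsilon^0+X^0v)$ do not depend on the parity samples. By averaging, they can be fixed in the circuit without reducing its advantage, so $v$ need not be computed. The other operations are linear algebra and sampling from laws in at most two variables. The laws that depend on $f$ are tabulated to accuracy $n^{-C}$, which suffices because of the final noise. This exponent does not depend on $k$. As $n\le d^{2/\eta}$ for large $n$, the reduction followed by a given polynomial-time procedure has size $d^{C}$, with $C$ independent of $k$. Choose $k$ from $H_{\rm par}$.

If $|\widehat\theta-\theta|\le\tau$, the largest coordinate of $O^\top(\widehat\theta-\theta_0)$ in block $j$ has index $S_j$, since $\lambda\ge2\tau$. Fresh parity samples verify this guess. This proves (1).

For (2), $w^\flat-\widetilde w^\flat$ is the convolution of $(w-\widetilde w)*\varphi_\tau$ with the kernel of symbol $K^*(\tau_1\xi)e^{\tau^2\xi^2/2}$, so it is negligible. With uniform labels, the reductions for $f$ and $\widetilde f$ therefore have the same output law up to $o(1)$. The triangle inequality proves (2). □

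### 6.2. Proofs of the Claims

*Proof of Claim 1.* We have $|\varphi(x-y)/\varphi(x)-1|\le C|y|e^{Cy^2+x^2/8}$. By mixing and Jensen's inequality, every reference density satisfies

$$|g(x-y)-g(x)|\le|y|e^{Cy^2}H(x)g(x),\qquad\|H\|_g\le C.\tag{12}$$

By $H_{\rm flat}(\tau)$, $w$ has mass at most $C\tau$ on intervals of length $\tau$. Thus $\dot w=\tau w*\varphi_\tau'$ is bounded, and (12) gives

$$|\tau f*\varphi_\tau'-g\dot w|\le C\tau Hg,\qquad f*\varphi_\tau\le Cg(1+\tau H).$$

By Cauchy–Schwarz and (5),

$$\|\dot w\|_g^2\le\delta\Big(\int(f*\varphi_\tau)\dot w^2\Big)^{1/2}+C\tau\|\dot w\|_g\le C\delta(\|\dot w\|_g+\delta).$$

Hence $\|\dot w\|_g\le C\delta$. Using (12) for $|y|\le1$, and boundedness otherwise, we get

$$\|\dot w(\cdot-y)\|_g\le C\delta(1+|y|/\tau).\tag{13}$$

Call a kernel $\kappa$ *local* if $|\kappa(x)|\le C_j\tau^{-1}n^{\eta/8}(1+|x|/\tau_1)^{-j}$ for every $j$. Let $I_x$ be the interval of length $\tau n^\eta$ centered at $x$. For a local kernel, $H_{\rm flat}(\tau)$ and (13) give

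$$\Big|\kappa*w(x)-\inf_{I_x}w\int\kappa\Big|\le Cn^{-7\eta/8},\qquad\big\||\kappa|*|\dot w|\big\|_g\le C\delta n^{\eta/8+2\iota}\le C\sqrt{M/n}.$$

The symbols $(i\tau_1\xi)^jK^*(\tau_1\xi)$ and $\Omega(\xi)\rho(\lambda\xi)^l$, with $j\ge0$ and $0\le l\le k$, define local kernels, uniformly in $\lambda$. For $j,l\ge1$, so do their quotients by $i\tau\xi e^{-\tau^2\xi^2/2}$. Indeed, the $m$th derivative of each of these symbols has $L^1$ norm at most $C\tau_1^m\tau^{-1}n^{(k\nu+2)\iota}$. Here we use $\lambda\ge2\tau$ and the support of $\Omega$. Shifts by at most $\tau_1$ preserve locality, so the asserted bounds follow.

Finally, the symbols defining $G$ and $G_l$ vanish for $|\xi|\le1/\tau_1$. Beyond that range, $\varphi_{\tau_2}^*$ and its derivatives are negligible in $L^1$. □

*Proof of Claim 2.* Drop the superscript $0$, and let $\ell=\log g_0$. Each $g^{(j)}/g$ is a conditional expectation of a polynomial in a normal variable, so it has bounded moments. With Claim 1 and $\tau_1^2\le CM/n$, this gives

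$$\mathbb E|\tau_1^j\ell^{(j)}(\epsilon_1)|^m\le CM/n,\qquad j\ge1,\ m\ge2.$$

Also $\mathbb E\ell'=0$, and $\mathbb E\ell^{(j)}=-\mathbb E[\ell^{(j-1)}\ell']$ for $j\ge2$. Hence every nonempty product of derivatives of $\ell$, of total order $j$, has expectation at most $C(M/n)\tau_1^{-j}$ in absolute value.

A *diagram* is a sum associated with a finite multigraph, possibly with unmatched half-edges. Each vertex carries a summed sample index $i$, and a product of derivatives of $\ell$ at $\epsilon_i$ whose total order is its degree. Each edge carries a summed coordinate index $a$, and an unmatched half-edge carries a free one. Each half-edge contributes the factor $X_{ia}$. A diagram with $E$ edges, $c$ components and no free index satisfies

$$|\mathbb E[\text{diagram}]|\le CM^c(p/\tau_1^2)^E.\tag{14}$$

To see this, group the terms by the coincidences among their indices. Suppose there are $n'$ distinct sample indices and $p'$ distinct coordinate indices. The expectation vanishes unless each entry of $X$ that occurs does so at least twice. The bipartite graph of these entries then has at most $E$ edges, and it has $c'\le\min(c,n')$ components. Thus $n'+p'\le E+c'$. The group contributes at most

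$$CM^{n'}p^{p'}\tau_1^{-2E}\le CM^{c}p^E\tau_1^{-2E}.$$

Let $\mathcal D_a=\sum_iX_{ia}\,\partial/\partial\epsilon_i$ and $\mathcal S_a=\sum_iX_{ia}\ell'(\epsilon_i)$. Integration by parts reads $\mathbb E[\mathcal D_aF]=-\mathbb E[\mathcal S_aF]$. For a large fixed $m$, put

$$v(t)=\sum_{j=1}^mt^jv_j,\qquad B_{ab}=\mathcal D_a[v(t)]_b,\qquad W=\sum_{j=0}^m(-B)^j,$$

$$\mathcal R_b(t)=\partial_t[v(t)]_b-\frac12\sum_a(\mathcal D_a+\mathcal S_a)W_{ba}.$$

Choose $v_1,\dots,v_m$ successively so that the coefficients of $1,t,\dots,t^{m-1}$ in $\mathcal R$ vanish. This is possible because the coefficient of $t^{j-1}$ in $W$ involves only $v_1,\dots,v_{j-1}$.

By induction, $v_j$ is a fixed linear combination of connected diagrams with $2j-1$ half-edges, one of them free. The coefficient of $t^j$ in $\mathcal R$ has the same form with $2j+1$ half-edges. That of $t^j$ in $B^{m+1}$ has $2j$ half-edges, two of them free. For $t\le3\sigma^2$ we have $tp/\tau_1^2\le Cn^{-2\iota}$. Applying (14) to squared norms and their powers gives

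$$\mathbb E|v(t)|^{2j}\le C_j(\sigma^2Mn^{-2\iota})^j,\qquad\mathbb E|\mathcal R|^2+\mathbb E\|B^{m+1}\|_{\rm HS}^2\le C_mMp\,\tau_1^{-2}n^{-4\iota m}.\tag{15}$$

Take $v=v(3\sigma^2)$. The first bound proves the tail estimate.

Let $F_0(X,\epsilon)$ be the probability of a given event after adding the final noise. Put $F_t(X,\epsilon)=\mathbb E_NF_0(X,\epsilon-\sqrt t\,XN)$, with $N\sim\mathcal N(0,I_p)$. Then $\partial_tF_t=\frac12\sum_a\mathcal D_a^2F_t$. The gradient $\mathcal DF_t$ and Hessian $\mathcal D^2F_t$ are bounded by a fixed power of $n(1+\|X\|)$.

Put $\Phi_t=\epsilon+Xv(t)$. We have

$$\mathcal D[(\mathcal DF_t)\circ\Phi_t]=(I+B)\,(\mathcal D^2F_t)\circ\Phi_t,\qquad W(I+B)=I-(-B)^{m+1}.$$

One integration by parts yields

$$\frac d{dt}\mathbb EF_t(X,\Phi_t)=\mathbb E\langle\mathcal R,(\mathcal DF_t)\circ\Phi_t\rangle+\frac12\mathbb E\operatorname{tr}\big[(-B)^{m+1}(\mathcal D^2F_t)\circ\Phi_t\big].$$

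By (15), this is $o(1)$, uniformly in the event, when $m$ is large. Integrate over $[0,3\sigma^2]$. □

*Proof of Claim 3.* Fix $i$ and put $x_i=c_i+u_i^0$. Let $0\le\vartheta\le1$ be smooth, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. Set

$$w_0(x)=\big(w(x)-\inf_{I_{x_i}}w\big)\,\vartheta\big((x-x_i)/\tau_3\big).$$

Then $w_0\ge0$ and $\|w_0\|_1\le\tau n^{-\eta}$.

It suffices to obtain (11) with $G$ and $e$ computed from $w_0$. Indeed, given $X$, both $R_i-u_i^0$ and $\langle s,X_i\rangle$ are centered normal with variance at most $\sigma^2|X_i|^2$. So $|c_i+u_i-x_i|\le\tau_1$ outside a negligible event. Both versions of (11) then give negligible mass to $|x-x_i|>\tau_3$. On the remaining set they differ negligibly, by locality and because the filters defining $G$ and $G_l$ annihilate constants.

We choose one of the devices below at random. Each converts $a$ into a standard Gaussian array $(Z_{j,l})$, which we pad with normal variables and rotate by $O$ to obtain $X_i$. Write $Z_j=Z_{j,S_j}$, so that $\langle s,X_i\rangle=\lambda\sum_jZ_j$. Once $R$ is available, the device draws $Y_i$ by modulating the density

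$$\varphi_{\tau_2}(Y_i-c_i-R_i)=\varphi_{\tau_2}(\epsilon_i-c_i-u_i).\tag{16}$$

All normalizing errors below are negligible, by Gaussian Fourier decay and Poisson summation. The array has the same law under every device, so conditioning on it leaves the mixing weights unchanged.

*Sinusoids.* Let $h_1,\dots,h_k$ take values in $[-1,1]$ and be centered under $\varphi$. Let $h_0$ be a sinusoid of amplitude $1$ and frequency at least $1/\tau_1$. Draw $Z_{j,l}$ with density $\varphi\,(1+(-1)^{a_{j,l}}h_j)$. The array is standard Gaussian, and given the array, $(-1)^y$ has mean $\frac12\prod_jh_j(Z_j)$. Modulating (16) by $1+(-1)^yh_0(Y_i)$ therefore produces the factor

$$1+\tfrac12h_0(Y_i)\prod_{j=1}^kh_j(Z_j).$$

By Fourier inversion,

$$w_0*(\Gamma_{\tau_{-1}}-K_{\tau_1})(\epsilon_i)+\omega e(\epsilon_i,Z)=\frac1{2\pi}\int w_0^*(\xi)\Omega(\xi)e^{i\xi Y_i}\prod_j\Big[e^{-i\lambda\xi Z_j}\big(1-\rho(\lambda\xi)\chi(Z_j)\big)\Big]d\xi.$$

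Each bracket is centered by (8) and bounded by $Cn^{\nu\iota}$. Separating real and imaginary parts writes the right side as a positive mixture of products $h_0\prod h_j$, of total mass at most

$$Cn^{k\nu\iota}\int|w_0^*\Omega|\le Cn^{k\nu\iota}\|w_0\|_1/\tau_{-1}=o(1).\tag{17}$$

Choose the corresponding devices with $2/\omega$ times these weights.

*Lattices.* Choose $(x',t)$ with intensity $2w_0(x')\varrho(t)/(\omega\bar t\tau_{-1})$, whose total mass is also $o(1)$. Put $T=t\tau_{-1}$. With independent uniform $U_{j,l}\in[0,1]$, draw $Z_{j,l}$ with weights $\varphi$ from

$$\frac T\lambda\Big(\frac{a_{j,l}+U_{j,l}}q+\mathbb Z\Big).$$

Since $T/\lambda\le n^{-\iota}$, the array is Gaussian up to a negligible error. Draw $Y_i$ from $x'+Ty/q+T\mathbb Z$ with weights (16).

For a correct label, this coset is within $kT/q$ of $x'+\langle s,X_i\rangle+T\mathbb Z$. For a uniform label, it can be coupled within $T/q$ of a uniform coset. After the final noise, these displacements cost $O(n^{A+1}/q)=O(n^{-2})$ in total variation. Without them, the device produces the factor

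$$1+\tfrac12\Big(T\sum_l\boldsymbol\delta_{x'+lT}(\epsilon_i)-1\Big).$$

By (7), the lattices together contribute $\omega^{-1}(w_0-w_0*\Gamma_{\tau_{-1}})(\epsilon_i)$.

With the remaining probability, use a fresh Gaussian array and no modulation. The contributions add up to $G/\omega+e$. With uniform labels, each contribution vanishes. □

*Proof of Claim 4.* We delete $e$ from one type 1 observation at a time, and show that each deletion costs $O(n^{-2})$. Fix the index $i$, and let $\mathcal O=(X_l,\epsilon_l)_{l\ne i}$, including both types. By Claim 1, the normalizing constants in (11) differ negligibly from $1$.

*Separation of observation $i$.* Gaussian conditioning in (9) gives

$$s\mid(X,u,s_1)\sim\mathcal N\big(s_1/2-\sigma^2X^\top u,\ \sigma^2(I/2-\sigma^2X^\top X)\big).\tag{18}$$

Given $s$, the frame $V$ is uniform subject to $\lambda\sum V_j=s$. Define $P^{(i)}$ by omitting row $i$ in (18), and keeping the marginal law of $(X,u,s_1)$ and all other conditional laws. Under $P^{(i)}$, the triple $(X_i,u_i,c_i)$ is independent of $(s,V,s_1)$ and of the variables attached to the other observations.

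Let $\bar s$ and $\Sigma$ be the new mean and covariance. We discard the negligible event that $\sigma^2\|X\|^2>1/8$ with row $i$ omitted, so $\Sigma\succeq\sigma^2I/4$. Put $N=\Sigma^{-1/2}(s-\bar s)$ and $\alpha=-\sigma^2\Sigma^{-1/2}X_i$. On $\{|X_i|^2\le2p\}$ we have $|\alpha|\le Cn^{-\eta/2}$, and Mehler's formula gives

$$\frac{dP}{dP^{(i)}}=\sum_{j\ge0}\frac{|\alpha|^j}{j!}\,\mathrm{He}_j(u_i)\,\mathrm{He}_j\Big(\frac{\langle\alpha,N\rangle}{|\alpha|}\Big),$$

where $\mathrm{He}_j$ is the monic Hermite polynomial. Given $X$, the terms are orthogonal with norms $|\alpha|^j$. Truncating at $j=D$ therefore costs $O(n^{-2})$. The truncated sum $\Lambda$ is a polynomial of degree at most $D$ in $X_i$, and it has bounded moments of every order. The event $|X_i|^2>2p$ contributes negligibly.

Let $x=c_i+u_i+\zeta$, with an independent $\zeta\sim\varphi_{\tau_2}$. Up to $O(n^{-2})$, the cost of the deletion is at most

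$$\mathbb E^{(i)}\Big|\mathbb E^{(i)}\big[\Lambda\,e(x,V^\top X_i)\mid\mathcal O,X_i,u_i,x\big]\Big|\le\Big(\mathbb E^{(i)}\big[\Lambda\Lambda'\,e(x,V^\top X_i)\,e'(x,V'^\top X_i)\big]\Big)^{1/2}.\tag{19}$$

Primes refer to a conditionally independent copy, given $\mathcal O$, of the unobserved variables not attached to observation $i$.

Put $\mathfrak q=\max_{j,l}|\langle V_j,V_l'\rangle|$. Each term of $e$ contains a factor $\chi(\langle V_j,X_i\rangle)$. By the definition of $\chi$, we can integrate by parts $\nu$ times in $X_i$ along $V_j$, which replaces this factor by the bounded function $\varphi_{1/\sqrt2}/\varphi$. The other factors of that term are constant in this direction. At most $2D$ derivatives can fall on $\Lambda\Lambda'$, and each derivative of $e'$ contributes a factor $C\mathfrak q$. Directional derivatives of a polynomial of bounded degree are controlled by its Gaussian $L^2$ norm. Hence the square of (19) is at most

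$$C\big(\mathbb E^{(i)}\mathfrak q^{2(\nu-2D)}\big)^{1/2}.$$

By the choice of $\nu$, it remains to show that $P^{(i)}[\mathfrak q>n^{-\eta/8}]$ is negligible.

*The overlap.* Write $P_1\preceq P_2$ if $P_1(\mathcal A)\le e^{CM}P_2(\mathcal A)$ for all events $\mathcal A$, up to a uniformly negligible term. This relation is transitive and is preserved by Markov kernels. By Markov's inequality, it holds if the likelihood ratio has conditional second moment at most $e^{CM}$ outside a negligible set of conditioning values. We make four changes to $P^{(i)}$, each with this property.

1. Delete all remaining terms $e$. The brackets in (11) are at least $1/2$, and the $c_l+u_l$ are i.i.d. By Claim 1, the second moment is at most $(1+C\sum_l\|\sup_\lambda|G_l|\|_g^2)^n\le e^{CM}$.
2. Delete $v$ from (10). This shifts $s_2$, and the second moment is $\exp(|v|^2/\sigma^2)\le e^M$ by Claim 2.
3. Replace the type 0 errors by $\epsilon^0$. Outside a negligible event, all shifts $z=\langle X_l^0,s_1+s_2\rangle$ satisfy $|z|\le\tau_1$. By (12) and Claim 1, the chi-square divergence of $g_0(\cdot+z)$ from $g_0$ is at most $Cz^2+C\|w^\flat(\cdot+z)-w^\flat\|_g^2\le CM/n$.
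4. Now $\mathcal O$ depends on $V$ only through $u$. With row $i$ omitted, $u\mid(X,s)\sim\mathcal N(-Xs,I-\sigma^2XX^\top)$. Replace its mean by $0$. Outside a negligible event, the second moment is at most $\exp(2|Xs|^2)\le e^{Cn\tau^2}\le e^{CM}$.

After these changes, $V$ is a Haar frame independent of $\mathcal O$. The copy $V'$ is obtained from $\mathcal O$ by a fixed kernel. Concentration on the sphere gives, up to a negligible term,

$$P^{(i)}[\mathfrak q>n^{-\eta/8}]\le2k^2\exp\big(CM-pn^{-\eta/4}/2\big).$$

This is negligible, since $M=pn^{-\eta/2}$ and $p\ge n^\eta$. □

## 7. OTHER PROOFS OF SECTION 3

### 7.1. Proof of Theorem 3.1

The initial least squares estimator has mean squared error at most $Lp/(m-p-1)\to0$. Condition on the past of a stage, and suppose that $\Delta=\theta-\widehat\theta$ satisfies $|\Delta|\le t$.

The variable $U_i'$ depends on $(X_i,N_i)$ only through its component along $(\Delta,t)$. Thus $(T_X,T_N)$ is a multiple of $(\Delta,t)$ plus $\sqrt{Q/m}\,\zeta$, where $\zeta$ is standard Gaussian on the orthogonal complement. With probability at least $1-e^{-p/2}$ we have $|\zeta|\le2\sqrt p$, and then

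$$|tT_X-T_N\Delta|\le2\sqrt2\,t\sqrt{pQ/m}.$$

Consequently, outside a negligible event, every accepted update has error at most $t/2$.

It remains to show that (4) holds while $t$ exceeds the asserted bound. Put $\gamma=n^\eta p/n$, so that $J_f(2t)>\gamma$. Suppose that

$$\mathbb E[N\psi(U')]\ge\sqrt\gamma\,\|\psi\|/5,\qquad\|\psi\|\ge\sqrt\gamma/5,\tag{20}$$

where $\|\psi\|^2=\mathbb E\psi(U')^2$. Our functions $\psi$ have polynomially bounded fourth moments, outside a negligible event. Splitting at $|N|=\log n$ gives $\mathbb E[N^2\psi^2]\le C\|\psi\|^2\log^2n$. By the Chebyshev and Markov inequalities,

$$T_N\ge\sqrt\gamma\,\|\psi\|/10,\qquad Q\le n^{\eta/4}\|\psi\|^2,$$

with probability $1-O(n^{-\eta/4})$. These inequalities imply (4), and there are only $O(\log n)$ stages.

For known $f$, take $u^2=3t^2-|\Delta|^2$. Then $\psi(U')=\mathbb E[N\mid U']$ and $\|\psi\|^2=J_f(2t)/4$, which gives (20). Rounding $u$ to the grid changes the law of the batch by $O(1/n)$.

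For unknown $f$, put $\psi_0(U')=\mathbb E[N\mid U']$. By Poisson summation, $U'+tN'$ has conditional density $\varphi_{\sqrt2t}(\cdot-U)$, up to a negligible relative error. Adding noise decreases the variance of a conditional expectation, and $|\Delta|^2+3t^2\le4t^2$. Hence $\|\psi_0\|^2\ge\gamma/5$.

Let $\pi_x=P[U'=x]$. Conditioning on the number of training points at $x$ gives

$$\mathbb E(\psi(x)-\psi_0(x))^2\le\mathbb E[N^2\mid U'=x]\,\min\{1,2/(m\pi_x)\}.$$

The events $|N|>\log n$ and $|U'|>\log^2n$ are negligible. Summing over the $O(\log^3n/t)$ remaining grid points, and using $t>1/p$, we obtain

$$\mathbb E\|\psi-\psi_0\|^2\le Cp\log^6n/n.$$

Thus $\|\psi-\psi_0\|\le\|\psi_0\|/3$ with probability $1-O(n^{-\eta/2})$, which gives (20). □

### 7.2. Proof of Corollary 3.1

By (12), $\int(f(\cdot-y)-f)^2/g\le C|y|^{2\beta}e^{Cy^2}$. This gives $H_{\rm reg}$ with $A=3/\beta$. Since $f*\varphi_t\ge cg$, Minkowski's inequality also gives $J_f(t)\le Ct^{2\beta}$ for small $t$. With (3), we get $n^{-A}\le r^-\le Cn^{-\eta/2}$. The upper bound follows from Theorem 3.1.

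By continuity, (5) holds at $\tau=r^-$. Put $\eta'=\beta\eta/8$. An interval of length $\tau n^{\eta'}$ has excess mass at most $L(\tau n^{\eta'})^{1+\beta}\le\tau n^{-\eta'}$. Theorem 3.2 therefore applies with $\eta'$ in place of $\eta$.

If $\beta>1/2$, run its proof with $q=2$ and $\Omega=1-K^*(\tau_1\cdot)$, omitting the lattices. The kernels defining $G_l$, $l\ge1$, remain local, so only (17) changes. Bernstein's theorem bounds the $L^1$ norm of the Fourier transform of a function supported in $[-3,3]$ by a constant times its $\beta$-Hölder norm, for $\beta>1/2$. After rescaling, it gives $\int|w_0^*|\le C\tau_3^\beta\le Cn^{-\eta'}$. The mass in (17) is again $o(1)$. □

### 7.3. Proof of Proposition 3.1

Compute least squares on half of the sample. Take a net of mesh $n^{-A-1}$ and size $e^{Cp\log n}$ in the unit ball around it, and maximize the likelihood of the other half over this net. By $H_{\rm reg}$, replacing $\theta$ by its nearest net point costs $o(1)$ in total variation.

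The Hellinger affinity of two parameters at distance $t$ is

$$\mathfrak a(t)=\frac1{2\pi}\int|(\sqrt f)^*(\xi)|^2e^{-t^2\xi^2/2}d\xi,$$

which decreases with $t$. The failure probability is thus at most $e^{Cp\log n}\mathfrak a(\tau)^{\lfloor n/2\rfloor}+o(1)$.

Let $P_1$ and $P_0$ be the laws of $(N,\epsilon+\tau N)$ and $(N,\epsilon)$. Their squared Hellinger distance is $\mathfrak h^2=2(1-\mathfrak a(\tau))$. Put $J=J_f(\tau)$ and $\psi(y)=\mathbb E_1[N\mid y]$. Let $T$ be the product of $N$ and $\psi(y)$, each clipped at $\pm\log n$. Then $\mathbb E_0T=0$, $\mathbb E_1T\ge J/2$ and $\mathbb E_1T^2\le J\log^2n$. Cauchy–Schwarz gives

$$J/2\le2\mathfrak h\sqrt J\log n+\mathfrak h^2\log^2n.$$

Hence $\mathfrak h^2\ge cJ/\log^2n$, and the failure probability tends to $0$. □

## 8. PROOFS OF SECTIONS 4 AND 5

### 8.1. Proof of Theorem 4.1

(1) The density $f$ is bounded and $\beta$-Hölder. As in Proposition 4.1 of [12], so is the conditional residual density $f*\varphi_{|\widehat\theta-\theta|}$, with the same constants. The kernel estimator estimates its value at $x_0$ with mean squared error at most $Cn^{-2\beta/(2\beta+1)}$. That value differs from $f(x_0)$ by at most $C|\widehat\theta-\theta|^\beta$. Apply Theorem 3.1(2), whose proof only uses $m\asymp n/\log n$.

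(2) Let $\widetilde f=\widetilde wg$, where

$$\widetilde w(x)\propto w(x)+h^\beta\cos\big((x-x_0)/h\big).$$

The normalizing constant differs negligibly from $1$. Thus $\widetilde f\in\mathcal F(\beta,4L)$, the function $(w-\widetilde w)*\varphi_{r^-}$ is negligible, and

$$\widetilde f(x_0)-f(x_0)\ge(1-o(1))f(x_0)h^\beta/L.$$

For $r^-\le t\le1$, convolve each Gaussian component of $g(x)e^{ix/h}$ with $\varphi_t$. The result is the corresponding component of $g*\varphi_t$, times a phase of slope at most $1/h$, times a factor at most $e^{-ct^2/h^2}$. This factor is negligible, and $g*\varphi_t\le Lf*\varphi_t$. Hence $J_{\widetilde f}(t)-J_f(t)$ is negligible.

As in Section 7.2, both densities satisfy the assumptions of Theorem 3.2 with $\tau=r^-$ and exponent $\eta'$, and binary parities suffice if $\beta>1/2$. Test between them by choosing whichever of $f(x_0)$ and $\widetilde f(x_0)$ is closer to $T$. By Theorem 3.2(2), the two error probabilities sum to $1-o(1)$. □

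### 8.2. Proof of Corollary 5.1

Take $g=\varphi$ and $\tau=n^{-\eta}(p/n)^{1/2}$. Then $w\ge1-\alpha$ and $\int(w-1+\alpha)\le C\alpha\le\tau n^{-\eta}$, which gives $H_{\rm flat}(\tau)$. Assumption $H_{\rm reg}$ holds with $A=B+3$. Bounding the denominator in (2) below by its wide Gaussian component yields

$$J_f(\tau)\le C(\tau^2+\alpha^2/\tau)\le Cn^{-2\eta}p/n.$$

Theorem 3.2(1) applies. □
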